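# A SHORT PROOF OF THE RANDOM GEOMETRIC CHARACTERIZATION OF DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be a countable class of square integrable functions with bounded means. We give a short proof of Talagrand's necessary and sufficient random geometric conditions for $\mathscr F$ to be a Donsker class. The proof includes the Gaussian convex hull theorem on which these conditions rest. That theorem is obtained directly from a greedy selection of disjoint balls, without majorizing measures.

*Key words and phrases.* Central limit theorems, empirical processes, Donsker classes, Gaussian processes, convex hulls.

## 1. Introduction

Talagrand (1987a), building on Giné and Zinn (1984), characterized Donsker classes by their traces on a random sample. The small increments of the class must lie, up to an error that is small in $l^1$, in the convex hull of a sequence whose $l^2$ norms decrease like $(\log q)^{-1/2}$. The purpose of this paper is to give a complete and elementary proof of this result, which is Theorem 1 of his paper. His variants under additional hypotheses (his Theorems 2 and 3) are not considered here.

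The deep step of the original proof is its Lemma 10, which places the small increments of a pregaussian class in such a convex hull. That lemma is not proved there. It comes from the majorizing measure theorem [Talagrand (1987b); see also Talagrand (2021), Section 2.11]. The latter theorem has since been simplified by Talagrand (1992) and van Handel (2018), who use Sudakov's minoration and Gaussian concentration, and by Liu (2025), who uses a lifting to stationary processes.

The work closest to ours is the proof of Zadik (2026). It starts from an identity between the Gaussian width and the integrated squared error of the nearest point estimator. For convex sets, such an identity was found independently by Pathak and Zhivotovskiy (2026); see also Chatterjee (2014). Zadik then compares this estimator with the Bayes estimator, applies the I-MMSE formula, bounds a rate–distortion integral, and obtains a majorizing measure through Liu's minimax argument. To reach Talagrand's lemma, one must still discretize this measure and form the convex hull.

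We keep only the first of these steps, as a telescoping inequality. We then use the error of the estimator at each point as the radius of a ball, and select disjoint balls greedily. One application of the Cauchy–Schwarz inequality shows that their centers are sparse (Lemma 3), and the required sequence is then given by a formula. No Gaussian comparison, minoration or concentration theorem is used. Neither is information theory, duality or a partitioning scheme.

The contribution of this paper is Lemma 3 and the way it is used, which we have not found in the literature. Its devices are classical: Vitali's selection, and the change of measure familiar from minimax lower bounds in statistics. Turning the increments of a chain into a convex hull is Talagrand's idea, and our weights on paths are code lengths in the spirit of Chu and Raginsky (2026). The passage to empirical processes follows the truncation method of Talagrand (1987a). We carry it out in expectation, which shortens it, and we prove the lemmas it needs.

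## 2. Notation and results

Let $(X_i)$ be i.i.d. with law $P$, let $(X_i')$ be an independent copy, and let $(\varepsilon_i)$ be independent symmetric signs, independent of both. Integration in the signs alone is denoted by $E_\varepsilon$. We write $Pf=\int f\,dP$, $\|f\|=(Pf^2)^{1/2}$, and

$$\nu_n(f)=n^{-1/2}\sum_{i\le n}\bigl(f(X_i)-Pf\bigr),\qquad R_n(f)=n^{-1/2}\sum_{i\le n}\varepsilon_if(X_i),$$

$$M_{n,1}(f)=\frac1n\sum_{i\le n}|f(X_i)|,\qquad M_{n,2}(f)=\Bigl(\frac1n\sum_{i\le n}f(X_i)^2\Bigr)^{1/2}.$$

The process $\nu_n'$ is defined like $\nu_n$, from $(X_i')$. Let $B_{n,1}=\{f;\ M_{n,1}(f)\le1\}$ and $\|Z\|_G=\sup_{f\in G}|Z(f)|$. Set $l_1=1$ and $l_q=(\log q)^{-1/2}$ for $q\ge2$. We denote by $\operatorname{conv}\{h_q\}$ the set of sums $\sum_{q\geq 1} c_qh_q$ with $c_q\ge0$ and $\sum c_q=1$. In statements about the sample, only the values of these sums at $X_1,\dots,X_n$ matter.

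As in Talagrand (1987a), $\mathscr F$ is a nonempty countable class of square integrable functions, and

$$\mathscr F_\delta=\{f-f';\ f,f'\in\mathscr F,\ \|f-f'\|\le\delta\}.$$

We assume $\sup_{\mathscr F}|Pf|<\infty$. This normalization is implicit in the original statement (see Section 5), and centering the class always achieves it. We use the Donsker property in its standard form [Dudley (1984); van der Vaart and Wellner (1996), Section 2.1.2]: $\mathscr F$ is a Donsker class if and only if it is totally bounded in $L^2(P)$ and

$$\lim_{\delta\to0}\limsup_n\Pr\{\|\nu_n\|_{\mathscr F_\delta}>x\}=0\quad\text{for each }x>0.\tag{1}$$

**THEOREM 1** (Talagrand). *Let $\mathscr F$ be a countable class of square integrable functions with bounded means, and let $K=2400$. The following are equivalent.*

(I) *$\mathscr F$ is a Donsker class.*

(II) *$\mathscr F$ is totally bounded in $L^2(P)$, and for each $\alpha>0$ there is $\delta>0$ such that*

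$$\liminf_n\Pr\Bigl\{\exists\,(h_q)\subset L^2(P):\ \forall q,\ M_{n,2}(h_q)\le\min(K\delta,\alpha l_q);\ \ \mathscr F_\delta\subset\alpha n^{-1/2}B_{n,1}+\operatorname{conv}\{h_q\}\Bigr\}\ge1-\alpha.$$

(III) *$\mathscr F$ is totally bounded in $L^2(P)$, and for each $\alpha>0$ there are $\delta_0>0$ and $n_0$ with the following property. Whenever $0<\delta\le\delta_0$ and $n\ge n_0$, there are nonrandom functions $h_q'\in L^2(P)$, and for $f\in\mathscr F_\delta$ nonrandom coefficients $c_q(f)\ge0$ with $\sum_qc_q(f)=1$, such that*

$$\Pr\Bigl\{\forall q,\ M_{n,2}(h'_q)\le\min(K\delta,\alpha l_q);\ \ \forall f\in\mathscr F_\delta,\ f-\sum_qc_q(f)h'_q\in\alpha n^{-1/2}B_{n,1}\Bigr\}\ge1-\alpha.$$

In (II), $\Pr$ may be read as either inner or outer probability. The implication (II) $\Rightarrow$ (I) does not use the bound $K\delta$, so any larger constant serves as well. The printed form of (III) in Talagrand (1987a) contains a slip, discussed in Section 5. The form above contains the one that is proved there.

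For a finite subset $T$ of a Hilbert space, let $w(T)=E\max_{t\in T}\langle g,t\rangle$, where $g$ is a standard Gaussian vector in the span of $T$. For infinite $T$, let $w(T)$ be the supremum of these numbers over finite subsets. The Gaussian content of Theorem 1 is the following quantitative form of Talagrand's convex hull theorem.

**THEOREM 2.** *Let $0<\delta\le\eta$. Let $T$ be a countable subset of a Hilbert space that contains $0$, lies in the closed ball of center $0$ and radius $\delta$, and satisfies $w(T)\le\eta$. Then $T\subset\operatorname{conv}\{h_q\}$ for a sequence $(h_q)$ such that*

$$\|h_q\|\le\frac{800\,\eta}{(\eta^2/\delta^2+\log q)^{1/2}}\le800\min(\delta,\eta l_q).$$

We prove Theorem 2 in Section 3 and Theorem 1 in Section 4. Besides the criterion (1), we use the finite dimensional CLT and two textbook inequalities [Ledoux and Talagrand (1991), Chapters 2 and 4]. The first is Lévy's inequality for independent symmetric random vectors in a normed space,

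$$\Pr\Bigl\{\max_{j\le m}\|Y_j\|>s\Bigr\}\le2\Pr\Bigl\{\Bigl\|\sum_{j\le m}Y_j\Bigr\|>s\Bigr\}.\tag{2}$$

The second is the subgaussian bound for real numbers $a_i$,

$$\Pr\Bigl\{\Bigl|\sum\varepsilon_ia_i\Bigr|>s\Bigl(\sum a_i^2\Bigr)^{1/2}\Bigr\}\le2e^{-s^2/2},\qquad s>0.\tag{3}$$

## 3. Proof of Theorem 2

We write $|\cdot|$ for the Euclidean norm. The main step is to find, at each scale $2^{-k}$, a set that is sparse at this scale and yet approximates $T$.

**LEMMA 3.** *Let $T\subset\mathbf R^d$ be finite and nonempty. There are nonempty sets $N_k\subset T$, $k\ge1$, such that*

$$\sum_{y\in N_k}\exp(-4^k|x-y|^2)\le2\qquad\text{for all }x\in\mathbf R^d,\ k\ge1,\tag{4}$$

$$\sum_{k\ge1}2^k\operatorname{dist}(t,N_k)^2\le64\,w(T)\qquad\text{for all }t\in T.\tag{5}$$

PROOF. Let $\pi(z)$ be the point of $T$ nearest to $z$, with ties broken by a fixed ordering of $T$. Let $g$ be standard Gaussian in $\mathbf R^d$. For $t\in T$ and $k\geq0$, set

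$$u_k=\pi(t+2^{-k}g),\qquad r_k(t)=\bigl(E|u_k-t|^2\bigr)^{1/2}.$$

Expanding $|t+2^{-k}g-u|^2$ shows that $u_k$ attains the maximum

$$\varphi_k=\max_{u\in T}\bigl(\langle g,u-t\rangle-2^{k-1}|u-t|^2\bigr).$$

Taking $u=u_k$ in the definition of $\varphi_{k-1}$ gives $\varphi_{k-1}\ge\varphi_k+2^{k-2}|u_k-t|^2$. Since $\varphi_k\ge0$ (take $u=t$) and $E\varphi_0\le w(T)$, summation gives

$$\sum_{k\ge1}2^kr_k(t)^2\le4w(T).\tag{6}$$

Now fix $k\geq1$, and let $B(t)$ be the closed ball of center $t$ and radius $2r_k(t)$. Go through $T$ in order of increasing $r_k(t)$, and put $t$ in $N_k$ if $B(t)$ is disjoint from the balls of the points already chosen. Every $B(t)$ meets a chosen ball of no larger radius. Thus $\operatorname{dist}(t,N_k)\le4r_k(t)$, and (5) follows from (6).

The sets $A_y=\pi^{-1}(B(y))$, $y\in N_k$, are disjoint. By Markov's inequality, $\Pr\{y+2^{-k}g\in A_y\}\ge3/4$. Given $x$, put $v=2^k(y-x)$. Translating the Gaussian density and applying the Cauchy–Schwarz inequality, we get

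$$\frac34\le E\Bigl(1_{A_y}(x+2^{-k}g)\,e^{\langle g,v\rangle-|v|^2/2}\Bigr)\le\Pr\{x+2^{-k}g\in A_y\}^{1/2}\,e^{|v|^2/2}.$$

Hence $\exp(-4^k|x-y|^2)\le2\Pr\{x+2^{-k}g\in A_y\}$. Summing over $y\in N_k$ gives (4). □

PROOF OF THEOREM 2. Let $a=\eta^2/\delta^2\ge1$. The statement is homogeneous, so after multiplying $T$, $\delta$ and $\eta$ by $\eta/\delta^2$ we may assume $\eta=\delta^2=a$.

Suppose first that $T$ is finite, and take the sets $N_k$ of Lemma 3 in its span. A *path* of length $k\ge1$ is a sequence $p=(x_0,\dots,x_k)$ with $x_0=0$ and $x_j\in N_j$ for $1\le j\le k$. Define

$$L(p)=a+\sum_{j=1}^k\bigl(2+4^j|x_j-x_{j-1}|^2\bigr),\qquad h(p)=800a\,\frac{2^k(x_k-x_{k-1})}{L(p)}.$$

Then $|h(p)|\le800a\,L(p)^{-1/2}$. Using (4) to sum over $x_k$, then over $x_{k-1}$, and so on, we obtain

$$\sum_pe^{-L(p)}\le e^{-a}\sum_{k\ge1}(2e^{-2})^k\le\tfrac12e^{-a}.$$

List the paths in order of increasing $L$. The path in position $q-1$ then has $L(p)\ge a+\log(2q-2)\ge a+\log q$. Let $h_q$ be its vector $h(p)$, for $q\ge2$, and let $h_1=0$. This sequence satisfies the required bound.

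Fix $t\in T$. Let $x_0=0$, let $x_k$ be a point of $N_k$ nearest to $t$, and let $p_k=(x_0,\dots,x_k)$. By (5) and $|t|^2\le a$,

$$\sum_{k\ge0}2^k|t-x_k|^2\le65a.$$

In particular $x_k\to t$, so

$$t=\sum_{k\ge1}(x_k-x_{k-1})=\sum_{k\ge1}\frac{2^{-k}L(p_k)}{800a}\,h(p_k).$$

Since $|x_j-x_{j-1}|^2\le2|t-x_j|^2+2|t-x_{j-1}|^2$, exchanging the order of summation gives

$$\sum_{k\ge1}2^{-k}L(p_k)=a+4+2\sum_{j\ge1}2^j|x_j-x_{j-1}|^2\le a+4+12\cdot65a\le800a.$$

The coefficients in the expansion of $t$ therefore have sum at most one. We give the remaining weight to $h_1=0$, and the finite case is proved.

In general, let $T$ be the increasing union of finite sets $T_m$ containing $0$. Let $h_q^m$ and $c_q^m(t)$ be the vectors and coefficients just obtained for $T_m$, and let $s_q=800a(a+\log q)^{-1/2}$. Along a diagonal subsequence, $h_q^m\to h_q$ weakly and $c_q^m(t)\to c_q(t)$, for all $q$ and all $t\in T$. Then $h_1=0$, $\|h_q\|\le s_q$ and $\sum_qc_q(t)\le1$. For each $Q$, the inequality

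$$\Bigl\|t-\sum_{q\le Q}c_q^m(t)h_q^m\Bigr\|\le s_Q$$

passes to the weak limit. As $s_Q\to0$, we get $t=\sum_qc_q(t)h_q$. Any missing weight again goes to $h_1$. □

## 4. Proof of Theorem 1

We need three known facts, which we prove for completeness. The first uses a standard blocking argument [see Ledoux and Talagrand (1991), Section 10.1].

**LEMMA 4.** *Assume* (1), *and let $\eta>0$. There are $0<\delta_0\le\eta$ and $n_0$ such that $E\|R_n\|_{\mathscr F_{\delta_0}}\le\eta$ for all $n\ge n_0$. Moreover, $w(\mathscr F_{\delta_0})\le\eta$ in $L^2(P)$.*

PROOF. Let $x=\eta/4$ and $W_n=\nu_n-\nu_n'$. By (1), there are $\delta_0\le x$ and $n_0$ such that, with $G=\mathscr F_{\delta_0}$,

$$\Pr\{\|W_n\|_G>x\}\le1/4\quad\text{for all }n\ge n_0.$$

Fix $n\ge n_0$ and an integer $m\geq1$, and let $\rho=\Pr\{\|W_n\|_G>x\sqrt m\}$. The process $\sqrt m\,W_{nm}$ is a sum of $m$ independent copies of the symmetric process $W_n$. So (2), applied to finite subsets of $G$ increasing to $G$, gives $1-(1-\rho)^m\le1/2$. Hence $\rho\le1/m$. Taking $m=\lfloor s^2\rfloor$, we get $\Pr\{\|W_n\|_G>xs\}\le2/s^2$ for $s\ge1$, so $E\|W_n\|_G\le3x$.

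The process $n^{-1/2}\sum_{i\le n}\varepsilon_i(f(X_i)-f(X_i'))$ has the law of $W_n$, and $|Pf|\le\delta_0$ on $G$. Jensen's inequality in $(X_i')$ therefore gives

$$E\|R_n\|_G\le E\|W_n\|_G+\delta_0\,E\Bigl|n^{-1/2}\sum_{i\le n}\varepsilon_i\Bigr|\le4x=\eta.$$

Finally, for finite $T\subset G$, the vectors $(R_n(f))_{f\in T}$ are bounded in $L^2$ and converge in law to a centered Gaussian vector with covariances $P(ff')$. So $w(T)=\lim_nE\max_{f\in T}R_n(f)\le\eta$. □

The next inequality goes back to Giné and Zinn (1984). Its proof contains the usual proof of the contraction principle.

**LEMMA 5.** *For a countable class $D$ of integrable functions,*

$$\sqrt n\,E\sup_{f\in D}M_{n,1}(f)\le\sqrt n\sup_{f\in D}P|f|+2E\|R_n\|_D.$$

PROOF. By monotone convergence, we may assume that $D$ is finite. By Jensen's inequality and symmetry,

$$E\max_D\sum_{i\le n}\bigl(|f(X_i)|-P|f|\bigr)\le E\max_D\sum_{i\le n}\bigl(|f(X_i)|-|f(X_i')|\bigr)\le2E\max_D\sum_{i\le n}\varepsilon_i|f(X_i)|.$$

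For any real functions $A$ and $v$ on $D$,

$$\max_D(A+|v|)+\max_D(A-|v|)\le\max_{f,f'\in D}\bigl(A(f)+A(f')+|v(f)-v(f')|\bigr)=\max_D(A+v)+\max_D(A-v).$$

Apply this with $v(f)=f(X_i)$, conditionally on everything but $\varepsilon_i$. It shows that removing the absolute value from the $i$th term does not decrease $E\max_D\sum_{j}\varepsilon_j|f(X_j)|$, whether or not the other absolute values are present. Removing them one at a time finishes the proof. □

**LEMMA 6.** *Fix the sample. If $M_{n,2}(h_q)\le\theta l_q$ for all $q$, then $E_\varepsilon\sup_q|R_n(h_q)|\le5\theta$.*

PROOF. By (3), for $s\ge2$ the conditional probability that the supremum exceeds $\theta s$ is at most

$$2e^{-s^2/2}+2\sum_{q\ge2}q^{-s^2/2}\le8\cdot2^{-s^2/2}\le8\cdot2^{-s}.$$

The integral of the last bound over $[2,\infty)$ is less than $3$. □

PROOF OF THEOREM 1. We begin with (I) $\Rightarrow$ (III). The class is totally bounded, and we may assume $\alpha<1$. Set $\theta=\alpha^2/60$ and $\eta=\theta/800$. Take $\delta_0$ and $n_0$ from Lemma 4, and decrease $\delta_0$ so that $2\exp(-2\eta^2/\delta_0^2)\le\alpha/2$.

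Fix $\delta\le\delta_0$ and $n\ge n_0$, and put $b_q=\eta^2/\delta^2+\log q\ge1$. Theorem 2 gives functions $h_q$ with $\|h_q\|^2\le\theta^2/b_q$, and convex combinations $f=\sum_qc_q(f)h_q$ in $L^2(P)$ for all $f\in\mathscr F_\delta$. Define

$$\tau_q=\theta\sqrt n/b_q,\qquad h_q'=h_q1_{\{|h_q|\le\tau_q\}}.$$

We first bound the empirical norms of these functions. The variable $Y_q=\sum_{i\le n}h_q'(X_i)^2/\tau_q^2$ is a sum of independent terms in $[0,1]$, and $EY_q\le b_q$. Since $e^y\le1+2y$ on $[0,1]$, we have $Ee^{Y_q}\le e^{2b_q}$. Let $\Lambda=\sup_qY_q/b_q$. As $b_q\ge1$,

$$E(\Lambda-4)_+\le\sum_qEe^{Y_q-4b_q}\le\sum_qe^{-2b_q}\le2e^{-2\eta^2/\delta^2}\le\alpha/2.$$

Thus $\Pr\{\Lambda>5\}\le\alpha/2$ and $E\Lambda\le5$. By the definition of $\Lambda$,

$$M_{n,2}(h_q')\le\theta(\Lambda/b_q)^{1/2}\le\Lambda^{1/2}\min(800\delta,\theta l_q).\tag{7}$$

When $\Lambda\le5$, the right-hand side is at most $\min(K\delta,\alpha l_q)$, as required.

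It remains to control the class

$$D=\Bigl\{f-\sum_qc_q(f)h_q';\ f\in\mathscr F_\delta\Bigr\}.$$

The series converge uniformly, because $|h_q'|\le\theta\sqrt n$. Each element of $D$ equals $\sum_qc_q(f)(h_q-h_q')$ in $L^1(P)$, and

$$P|h_q-h_q'|\le\|h_q\|^2/\tau_q\le\theta n^{-1/2}.$$

Hence $\sup_{u\in D}P|u|\le\theta n^{-1/2}$. By Lemma 4, Lemma 6 and (7),

$$E\|R_n\|_D\le E\|R_n\|_{\mathscr F_\delta}+E\sup_q|R_n(h_q')|\le\eta+5\theta E\Lambda^{1/2}\le13\theta.$$

Lemma 5 now gives $\sqrt n\,E\sup_{u\in D}M_{n,1}(u)\le27\theta$. By Markov's inequality, $D\subset\alpha n^{-1/2}B_{n,1}$ outside an event of probability at most $27\theta/\alpha\le\alpha/2$. This proves (III).

For (III) $\Rightarrow$ (II), take $\delta=\delta_0$ and $h_q=h_q'$.

We finish with (II) $\Rightarrow$ (I), for which we must verify (1). Fix $x,\alpha>0$, and take $\delta$ from (II). Since $|R_n(u)|\le\sqrt n\,M_{n,1}(u)$, Lemma 6 shows that the event in (II) is contained in the measurable event $\{E_\varepsilon\|R_n\|_{\mathscr F_\delta}\le6\alpha\}$. Therefore

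$$\limsup_n\Pr\{\|R_n\|_{\mathscr F_\delta}>x\}\le\alpha+6\alpha/x.$$

Let $G=\mathscr F_{\min(\delta,x/2)}$. By Chebyshev's inequality, $\Pr\{|\nu_n'(f)|\le x\}\ge3/4$ for each $f\in G$. Conditioning on $(X_i)$, and then inserting signs, we get

$$\tfrac34\Pr\{\|\nu_n\|_G>3x\}\le\Pr\{\|\nu_n-\nu_n'\|_G>2x\}\le2\Pr\{\|R_n\|_G>x\}.$$

So $\limsup_n\Pr\{\|\nu_n\|_G>3x\}\le3\alpha(1+6/x)$. Since $\alpha$ is arbitrary and $\mathscr F_\delta$ decreases as $\delta$ decreases, (1) follows. □

## 5. Examples

Two examples explain how the statement in Talagrand (1987a) has to be read.

First, let $\mathscr F$ consist of all rational constants. Its empirical process vanishes, but it is not totally bounded in $L^2(P)$. Bounded means must therefore be understood in (I). They are automatic under (II) or (III).

Second, the printed condition (III) quantifies over all $\delta>0$, and has $l_q$ in place of $\alpha l_q$. Read literally, it fails for the Donsker class formed by the constants $0$ and $2$. Indeed, take $\delta=2$ and $\alpha=1/2$. If $M_{n,2}(h_q')\le l_q$ for all $q$, then every convex combination $h$ of the $h'_q$ has $M_{n,1}(h)\le l_2<3/2$, so $M_{n,1}(2-h)>\alpha n^{-1/2}$ for every $n$. The proof given there yields, for each $\alpha$, some $\delta$ together with the bound $\alpha l_q$, and this is what the implication (III) $\Rightarrow$ (II) requires. Theorem 1 gives this bound for all sufficiently small $\delta$, with $n_0$ independent of $\delta$.

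## REFERENCES

CHATTERJEE, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

CHU, Y. and RAGINSKY, M. (2026). Majorizing measures, codes, and information. *IEEE Trans. Inform. Theory.*

DUDLEY, R. M. (1984). A course on empirical processes. *Lecture Notes in Math.* **1097** 1–142. Springer, New York.

GINÉ, E. and ZINN, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* **12** 929–989.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LIU, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

PATHAK, R. and ZHIVOTOVSKIY, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

TALAGRAND, M. (1987a). Donsker classes and random geometry. *Ann. Probab.* **15** 1327–1338.

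TALAGRAND, M. (1987b). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

TALAGRAND, M. (1992). A simple proof of the majorizing measure theorem. *Geom. Funct. Anal.* **2** 118–125.

TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, Cham.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

VAN HANDEL, R. (2018). Chaining, interpolation and convexity II: The contraction principle. *Ann. Probab.* **46** 1764–1805.

ZADIK, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
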